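# Globally Uniting Two Output-Feedback Controllers with Different Objectives: A Sharp Growth Threshold and the Cost in Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uniting of a local and a global output-feedback controller when each closed loop is output-to-state stable but the plant need not have a norm observer. Sanfelice and Prieur solved this problem semi-globally. We ask when a global solution exists and what it costs. The answers depend on how the Lyapunov function $V_0$ of the local loop grows under the global controller. Under their assumptions and a condition for existence of solutions, a growth rate at most linear in $1+V_0$ allows a well-posed hybrid supervisor that makes a compact set globally asymptotically stable. For every nondecreasing rate bound that is not $O(V_0)$, we construct a smooth plant obeying that bound for which no well-posed hybrid output feedback does so, although all its trajectories are bounded for all inputs. Next, suppose that the global controller multiplies $1+V_0$ by at most $\lambda>1$ and completes its task in time $O(\sqrt r)$ from the level $1+V_0=r$. Without knowing $r$, the supervisor then settles within time $\sqrt r\exp\big((\sqrt{2\ln\lambda}+o(1))\sqrt{\ln r}\big)$. Over this class, the constant $\sqrt{2\ln\lambda}$ is optimal for output-based switching between the two controllers.

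## I. Introduction

### Background and Motivation

A controller that performs well near a target is often paired with a second one that handles large deviations. Hybrid logic for this purpose was developed for state feedback in [2], [3]. With output feedback, the logic must also judge whether the unmeasured state is small. Prieur and Teel [4] do this with a norm observer, and obtain a global result for plants that are input-output-to-state stable (IOSS).

Sanfelice and Prieur [1] consider plants

$$\mathcal P:\quad \dot\xi=f_p(\xi,u),\qquad \xi\in\mathbb R^{n_p},\tag{1}$$

and two hybrid controllers with different objectives. The global controller $\mathcal K_1$ brings $\xi$ near a set $\mathcal A_1$, from where the local controller $\mathcal K_0$ stabilizes the target $\mathcal A_0$. They replace IOSS of the plant by output-to-state stability (OSS, see [5], [16]) of each closed loop. Their supervisor has a timer tuned to a compact set of initial conditions, so the conclusion is semi-global. They remark that a norm observer for the plant would make it global.

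This leaves two questions. Is the semi-global restriction caused by the design, or by the problem? When it can be removed, how much time is lost by not knowing the size of the initial state?

A gap between semi-global and global output feedback is known in a different setting. Stabilizability and uniform observability give semi-global stabilization [7] but not global stabilization [6]. The obstruction in [6] is that unmeasured states escape in finite time while the output stays bounded. The obstruction found here occurs even when every trajectory of the plant is bounded.

### Contributions

Let $V_0$ be an exponential-decay OSS-Lyapunov function for the loop with $\mathcal K_0$. We work under the assumptions of [1], with an explicit condition for existence of solutions.

- *Linear growth suffices.* If $1+V_0$ grows at most at a linear rate under $\mathcal K_1$, including at controller resets, then a well-posed supervisor achieves robust global asymptotic stability (Theorem 3.5). The controllers may be hybrid, and the growth coefficient may depend on measured signals.
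- *No weaker rate bound suffices.* For static controllers and nondecreasing $\rho$, the bound $\dot V_0\le \mathrm{const}+\rho(V_0)$ under $\mathcal K_1$ guarantees global stabilizability if and only if $\rho(r)=O(r)$ as $r\to\infty$ (Theorem 3.7). The negative half covers all well-posed hybrid output feedbacks, whether or not they use $\mathcal K_0$ and $\mathcal K_1$. Hence the main theorem of [1] cannot be made global under its own hypotheses.
- *A sharp settling-time exponent.* Suppose that $\mathcal K_1$ multiplies $1+V_0$ by at most $\lambda$ and needs time $\Theta(r)$ from the level $1+V_0=r$. Up to constants and logarithmic terms, the supervisor settles within $\Theta\big(re^{\sqrt{8\ln\lambda\,\ln r}}\big)$ (Corollary 3.8). For laws that switch between the two controllers, the number $8$ cannot be lowered, already when $\Theta(r)$ is proportional to $\sqrt r$ (Theorem 4.2).

The negative result rests on the fact that a controller with a compact, globally asymptotically stable attractor forgets its past at a uniform rate. A plant can therefore stay quiet until the controller has forgotten, and then provoke it again. If growth is superlinear, each response restores what a large hidden state lost during the wait.

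Several ingredients come from earlier work. The timer and the norm estimator for $\mathcal K_1$ are those of [1]. Retrying with larger parameters is classical in adaptive control [9], and so is leakage of an adapted parameter [10]. Exponential growth in some modes is balanced against decay in others in the norm estimators of Müller and Liberzon [8]. They restrict the switching signal, whereas here $\mathcal K_1$ must be allowed to run arbitrarily long. The settling-time problem resembles online bidding [11], where an unknown threshold costs only a factor $4$; here each failed attempt also enlarges the unknown. Recent finite-time bounds for supervisory control [12] concern a different cost, that of selecting among many candidate controllers. To our knowledge, neither the threshold nor the exponent has appeared before.

### Organization of the paper

Section II collects the facts on hybrid systems that we use. Section III presents the supervisor, its properties, and the threshold theorem. Section IV constructs the two plants that prove sharpness.

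We write $|x|_{\mathcal A}$ for the Euclidean distance from $x$ to $\mathcal A$, and $\mathbb B$ for the closed unit ball. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The letter $\Theta$ always denotes a function, never an order of magnitude.

## II. Hybrid Systems Preliminaries

We use the framework of [13]. A hybrid system flows by $\dot\chi\in F(\chi)$ on $C$ and jumps by $\chi^+\in G(\chi)$ on $D$. Solutions are indexed by ordinary time $t$ and jump count $j$, and $t+j$ is called *hybrid time*. A solution is *complete* if $t+j$ is unbounded on its domain. The system is *well posed* if $C$ and $D$ are closed, $F$ and $G$ are outer semicontinuous, locally bounded and nonempty on them, and $F$ has convex values.

A compact set $\mathcal A$ is *asymptotically stable* if it is Lyapunov stable and all maximal solutions starting near it are complete and converge to it. It is *globally* asymptotically stable (GAS) if this holds for all maximal solutions. Its basin consists of the points from which all solutions are bounded and the complete ones converge to $\mathcal A$.

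For well-posed systems we use (F1) and (F2), from [13, Ch. 7] and [14, Sec. 6]. Fact (F3) is in [15].

**(F1)** Convergence to a compact asymptotically stable set is uniform from compact subsets of its basin. If the set is GAS, there is $\beta\in\mathcal{KL}$ such that every solution satisfies

$$|\chi(t,j)|_{\mathcal A}\le\beta(|\chi(0,0)|_{\mathcal A},t+j).\tag{2}$$

**(F2)** Let $\mathcal A$ be compact and GAS. For each compact set $\mathcal M$ and each $\epsilon>0$, there is $d>0$ such that (2) holds, with $\epsilon$ added on the right, for all solutions from $\mathcal M$ of the $d$-inflated system. That system has sets $C+d\mathbb B$ and $D+d\mathbb B$, and maps $\overline{\rm co}\,F((\chi+d\mathbb B)\cap C)+d\mathbb B$ and $G((\chi+d\mathbb B)\cap D)+d\mathbb B$.

**(F3)** A GAS equilibrium of a smooth differential equation has a smooth Lyapunov function $V$ with $\mathcal K_\infty$ upper and lower bounds and $\dot V\le -V$.

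## III. Globally Uniting Two Output-Feedback Hybrid Controllers

### A. Problem statement, solution approach, and assumptions

The plant (1) has outputs $y_i=h_i(\xi)$, $i=0,1$, and $f_p,h_0,h_1$ are continuous. A hybrid controller with input $y$ has the form

$$\dot\zeta=f_c(y,\zeta)\ \text{ on } C_c,\qquad \zeta^+\in g_c(y,\zeta)\ \text{ on } D_c,\qquad u=\kappa_c(y,\zeta),\tag{3}$$

where $C_c,D_c$ are sets of pairs $(y,\zeta)$ and $\kappa_c$ is continuous on $C_c\cup D_c$. It is *static* if it is just a continuous map $u=\kappa_c(y)$ defined for all $y$. The plant state does not change at jumps.

We say that (3), with input $(y_0,y_1)$, *globally stabilizes* $\mathcal A_0$ if the closed loop is well posed, has a solution, and has a compact GAS set on which $\xi\in\mathcal A_0$. As in [1], stability concerns the controller state as well as the plant state.

We are given controllers $\mathcal K_i$ of the form (3), with input $y_i$ and state in $\mathbb R^{n_c}$. The closed loop $(\mathcal P,\mathcal K_i)$ has state $(\xi,\zeta)$ and data $(C_i,f_i,D_i,g_i)$.

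> **(⋆)** Design a supervisor that switches between $\mathcal K_0$ and $\mathcal K_1$, uses only $\mathcal K_0$ near its attractor, and globally stabilizes $\mathcal A_0$.

Our approach is to try $\mathcal K_0$ repeatedly, while recording how much the intervening uses of $\mathcal K_1$ may have increased $V_0$.

**Assumption 3.1.** Both closed loops are well posed. There are nonempty compact sets $\mathcal A_i\subset\mathbb R^{n_p}$ and $\Phi_i\subset\mathbb R^{n_c}$, with $h_i=0$ on $\mathcal A_i$, such that:

1. $\mathcal A_0\times\Phi_0$ is asymptotically stable for $(\mathcal P,\mathcal K_0)$, with basin $\mathcal B_0$.
2. All maximal solutions to $(\mathcal P,\mathcal K_1)$ are complete and converge to $\mathcal A_1\times\Phi_1$.
3. For $i=0,1$, there are a $C^1$ function $V_i$, functions $\alpha_{i,1},\alpha_{i,2}\in\mathcal K_\infty$ and $\gamma_i\in\mathcal K$, and $\varepsilon_i\in(0,1]$ with
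$$\begin{aligned}
&\alpha_{i,1}(|(\xi,\zeta)|_{\mathcal A_i\times\Phi_i})\le V_i(\xi,\zeta)\le\alpha_{i,2}(|(\xi,\zeta)|_{\mathcal A_i\times\Phi_i}),\\
&\langle\nabla V_i,f_i\rangle\le-\varepsilon_iV_i+\gamma_i(|y_i|)\quad\text{on }C_i,\\
&V_i(g)\le(1-\varepsilon_i)V_i+\gamma_i(|y_i|)\quad\text{on }D_i,\text{ for all }g\in g_i(\xi,\zeta).
\end{aligned}\tag{4}$$
4. There are $0<\varepsilon_a<\varepsilon_b$ and $\delta>0$ such that $\{V_0\le\varepsilon_b\}\subset\mathcal B_0$, and $\gamma_0(|y_0|)<\varepsilon_0\varepsilon_a$ along all solutions to $(\mathcal P,\mathcal K_0)$ from $\Gamma\times\Phi_0$, where $\Gamma:=\mathcal A_1+\delta\mathbb B$.
5. $\mathbb R^{n_p}\times\Phi_i\subset C_i\cup D_i$ for $i=0,1$, and bounded maximal solutions to $(\mathcal P,\mathcal K_0)$ are complete.

Items 1–4 are the standing assumption of [1]. There, item 4 uses a sublevel set of $V_1$ in place of $\Gamma$, which is equivalent by (4). Item 5 keeps solutions from ending prematurely. It is automatic for static controllers.

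The growth condition is stated in terms of

$$W:=\ln(1+V_0).$$

**Assumption 3.2 (linear growth).** There are continuous functions $L\ge0$ and $\Lambda\ge\Lambda_0$, with $\Lambda_0>0$ constant, such that every solution $(\xi,\zeta)$ to $(\mathcal P,\mathcal K_1)$ with $\zeta(0,0)\in\Phi_1$ satisfies

$$W(\xi(t,j),\zeta'')\le W(\xi(0,0),\zeta')+\Lambda(\zeta')+\int_0^tL(y_1,\zeta)\,ds\tag{5}$$

for all $(t,j)$ in its domain, all $\zeta'\in\mathbb R^{n_c}$ and all $\zeta''\in\Phi_0$.

Here $\zeta'$ and $\zeta''$ stand for the state of $\mathcal K_0$ when it is switched off and when it is restarted. If (5) holds with $L\equiv0$ and $\Lambda\equiv\ln\lambda$, where $\lambda>1$, we say that $\mathcal K_1$ has *overshoot at most* $\lambda$.

**Remark 3.3.** When $\mathcal K_0$ is static, (5) follows from

$$\langle\nabla V_0(\xi),f_p(\xi,u)\rangle\le L(y_1,\zeta)\,(1+V_0(\xi)),\tag{6}$$

where $u$ is the output of $\mathcal K_1$. This covers the case in which $V_0$ satisfies the IOSS inequality $\langle\nabla V_0,f_p\rangle\le-V_0+\gamma(|y_1|)+\gamma(|u|)$. Unlike that inequality, (6) lets $V_0$ grow exponentially while input and output vanish.

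**Example 3.4.** The running example of [1] is

$$\dot\xi_1=-\xi_1+(u_1-\xi_2)\xi_1^2,\qquad\dot\xi_2=-\xi_2+\xi_1^2+\tfrac14+u_2,$$

with $y_0=\xi_1$ and $y_1=\xi_2-\frac14$. The controllers are $u=(0,-\frac14)$ and $u=(\xi_2,0)$, and Assumption 3.1 is verified in [1] with $V_0=|\xi|^2/2$. Under $\mathcal K_1$,

$$\dot V_0=-|\xi|^2+\xi_2(\xi_1^2+\tfrac14)\le2|y_1+\tfrac14|\,(1+V_0),$$

so Assumption 3.2 holds. △

As in [1], while $\mathcal K_1$ is applied we run the estimator

$$\dot z=-\varepsilon_1z+\gamma_1(|y_1|),\qquad z^+=(1-\varepsilon_1)z+\gamma_1(|y_1|).\tag{7}$$

If $z(0,0)=0$, then (4) gives $V_1\le z+e^{-\varepsilon_1(t+j)}V_1(\xi(0,0),\zeta(0,0))$. For $r\ge1$, define the compact set

$$\mathcal M_r:=\{\xi:\ 1+V_0(\xi,\zeta')\le r\text{ for some }\zeta'\}\times\Phi_1 .$$

Let $\bar v(r)$ be a continuous nondecreasing upper bound for $V_1$ on $\mathcal M_r$. Put $\varepsilon_c:=\alpha_{1,1}(\delta)/2$ and $\Theta(r):=\varepsilon_1^{-1}\ln(1+\bar v(r)/\varepsilon_c)$. Then all solutions to $(\mathcal P,\mathcal K_1)$ from $\mathcal M_r$, with $z(0,0)=0$, satisfy

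$$t+j\ge\Theta(r)\ \text{ and }\ z(t,j)\le\varepsilon_c\quad\Longrightarrow\quad\xi(t,j)\in\Gamma.\tag{8}$$

Any continuous nondecreasing $\Theta\ge0$ with property (8) may be used below.

### B. Proposed Control Strategy

The supervisor has a mode $q\in\{0,1\}$, a countdown timer $\tau\in\mathbb R$, the estimator state $z\ge0$, and a *budget* $b\ge0$. The two controllers share the state $\zeta$. Fix any $\varphi\in\mathcal K_\infty$ and set

$$\overline W:=\ln(1+\varepsilon_b),\qquad \ell:=\frac{\varepsilon_0(\varepsilon_b-\varepsilon_a)}{2(1+\varepsilon_b)}\in(0,\tfrac12),\qquad E(b):=\overline W+b+\varphi(b).$$

The number $E(b)$ is the supervisor's guess of $W$. Variables not mentioned in a rule keep their values.

#### 1) Supervision of controller $\mathcal K_1$ ($q=1$)

- If $\tau\ge0$ or $z\ge\varepsilon_c$, then $(\xi,\zeta,z)$ flows and jumps according to $(\mathcal P,\mathcal K_1)$ and (7). During flows, $\dot\tau=-1$ and $\dot b=L(y_1,\zeta)$. At jumps, $\tau^+=\tau-1$.
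- If $\tau\le0$ and $z\le\varepsilon_c$, the supervisor may jump to $q^+=0$, $\zeta^+\in\Phi_0$, $\tau^+=z^+=0$.

#### 2) Supervision of controller $\mathcal K_0$ ($q=0$)

- If $\gamma_0(|y_0|)\le\varepsilon_0\varepsilon_a$, then $(\xi,\zeta)$ flows and jumps according to $(\mathcal P,\mathcal K_0)$, and the budget leaks:
$$\dot b=-\ell\min\{b,1\},\qquad b^+=b-\ell\min\{b,1\}.$$
- If $\gamma_0(|y_0|)\ge\varepsilon_0\varepsilon_a$, the supervisor may raise an *alarm*, which is the jump
$$q^+=1,\quad\zeta^+\in\Phi_1,\quad z^+=0,\quad\tau^+=\Theta(e^{E(b)}),\quad b^+=b+\Lambda(\zeta).\tag{9}$$

#### 3) Closed-loop system

These four rules define a hybrid system $\mathcal H_{cl}$ with state $\chi=(\xi,\zeta,q,\tau,z,b)$. Its state space is restricted by $\tau=z=0$ whenever $q=0$. Where two rules apply, either may be followed. A *phase* is a maximal part of a solution on which $q$ is constant, and a *trial* is a phase with $q=0$.

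### C. Nominal Properties of the Closed-loop System

**Theorem 3.5 (global asymptotic stability).** *Under Assumptions 3.1 and 3.2, for every $\varphi\in\mathcal K_\infty$, the system $\mathcal H_{cl}$ is well posed and the compact set*

$$\mathcal A_s:=\mathcal A_0\times\Phi_0\times\{(0,0,0,0)\}$$

*is GAS. In particular, the supervisor solves Problem (⋆).*

*Proof.* Each rule acts on a closed set and the flow map is continuous. The jump map is a finite union of outer semicontinuous, locally bounded maps on closed sets. So $\mathcal H_{cl}$ is well posed.

During a trial, (4) bounds both $\dot V_0$ and the jump increments of $V_0$ by $-\varepsilon_0(V_0-\varepsilon_a)$. Hence the set $\{V_0\le\varepsilon_b\}$ cannot be left. Outside this set, $\varepsilon_0(V_0-\varepsilon_a)\ge2\ell(1+V_0)$, so $W$ drops by at least $2\ell$ per unit of hybrid time. After $s$ units of hybrid time in a trial, therefore,

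$$W\le\max\{\overline W,\ W_{\rm start}-2\ell s\}.\tag{10}$$

Fix a solution. Let $W_k$ and $b_k$ be the values of $W$ and $b$ just before its $k$-th alarm. Call an alarm *failed* if another alarm follows it.

**Lemma 3.6.** *If the $n$-th alarm is failed, then*

$$b_n\le\varphi^{-1}(W_1),\qquad(n-1)\Lambda_0\le\varphi^{-1}(W_1)+W_1.\tag{11}$$

*Proof.* Suppose $W_k\le E(b_k)$. By (8) and (9), the next trial, if there is one, starts in $\Gamma\times\Phi_0$. Item 4 of Assumption 3.1 then excludes further alarms. Consequently,

$$W_k>E(b_k)\ge\overline W\qquad\text{for all }k\le n.\tag{12}$$

For $k<n$, let $e_k\ge\Lambda_0$ be the total increase of $b$ at the $k$-th alarm and during the following phase with $q=1$. Let $s_k$ be the hybrid duration of the trial after that phase. By (5), this trial starts with $W\le W_k+e_k$. From (10), (12) and the leakage rule,

$$W_{k+1}\le W_k+e_k-2\ell s_k,\qquad b_{k+1}\ge b_k+e_k-\ell s_k.$$

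Subtract these inequalities, sum over $k<n$, and use (12):

$$\varphi(b_n)<W_n-b_n\le W_1-\ell\sum_{k<n}s_k.$$

This gives the first bound in (11), and also $\ell\sum_{k<n}s_k\le W_1$. The second bound follows from

$$(n-1)\Lambda_0\le\sum_{k<n}e_k\le b_n+\ell\sum_{k<n}s_k.\qquad\blacksquare$$

By the lemma, every maximal solution has a last phase. In it, $(\xi,\zeta)$ is a solution to $(\mathcal P,\mathcal K_q)$. This solution is bounded, by (10) if $q=0$ and by item 2 if $q=1$.

Suppose the maximal solution is not complete. Then all its components are bounded, so its domain has a last point. By maximality, the rule that changes $q$ does not apply there. Thus the condition for running $\mathcal K_q$ holds with strict inequality. By items 2 and 5, the solution to $(\mathcal P,\mathcal K_q)$ can be continued. This also continues $\chi$, a contradiction.

If the last phase had $q=1$, item 2 would give $y_1\to0$ and hence $z\to0$, while $\tau\to-\infty$. This is incompatible with the condition for running $\mathcal K_1$. So the last phase is a trial. By (10), it enters $\{V_0\le\varepsilon_b\}\subset\mathcal B_0$, and $(\xi,\zeta)$ converges to $\mathcal A_0\times\Phi_0$. The leakage gives $b\to0$.

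Finally, points near $\mathcal A_s$ have $q=0$. By item 1 and $h_0(\mathcal A_0)=0$, solutions starting close enough to $\mathcal A_s$ raise no alarm. Along them, $(\xi,\zeta)$ stays close to $\mathcal A_0\times\Phi_0$ and $b$ does not increase. Thus $\mathcal A_s$ is stable. ∎

To state the threshold, let $\rho:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be nondecreasing. Let $\mathcal S(\rho)$ be the class of triples $(\mathcal P,\mathcal K_0,\mathcal K_1)$ with static controllers that satisfy Assumption 3.1 with a function $V_0$ for which

$$\sup_\xi\big[\langle\nabla V_0(\xi),f_1(\xi)\rangle-\rho(V_0(\xi))\big]<\infty.$$

**Theorem 3.7 (growth threshold).** *The following are equivalent.*

*(a) $\limsup_{r\to\infty}\rho(r)/r<\infty$.*

*(b) Problem (⋆) is solvable for every triple in $\mathcal S(\rho)$.*

*(c) For every triple in $\mathcal S(\rho)$, some hybrid controller with input $(y_0,y_1)$ globally stabilizes $\mathcal A_0$.*

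*Proof.* Under (a), every triple in the class satisfies (6) with a constant $L$, so Theorem 3.5 gives (b). A supervisor together with $\mathcal K_0$ and $\mathcal K_1$ is a hybrid controller, so (b) implies (c). If (a) fails, Theorem 4.1 below shows that (c) fails. ∎

In particular, the condition $\int^\infty dr/\rho(r)=\infty$, which excludes finite escape, is not enough. Even $\rho(r)=r\ln\ln(e+r)$ is too large.

### D. A Design Procedure

Call a continuous nondecreasing function $\Theta\ge0$ a *transfer time* if all solutions to $(\mathcal P,\mathcal K_1)$ from $\mathcal M_r$ have $\xi(t,j)\in\Gamma$ whenever $t+j\ge\Theta(r)$. By (F1), one exists if $\mathcal A_1\times\Phi_1$ is also stable.

With a transfer time, (8) holds regardless of $z$. We may then keep $z\equiv0$, and the proof of Theorem 3.5 is unchanged. A designer who knows $r$ can simply apply $\mathcal K_1$ for time $\Theta(r)$ and then switch. The next result tunes $\varphi$ for the case of unknown $r$.

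**Corollary 3.8 (design for settling time).** *Let Assumption 3.1 hold, let $\mathcal K_1$ have overshoot at most $\lambda$, and let $\Theta$ be a transfer time. Use the supervisor with $L\equiv0$, $\Lambda\equiv\ln\lambda$, $z\equiv0$ and*

$$\varphi(b)=\frac{b^2}{2\ln\lambda}.$$

*There is a constant $K$ with the following property. Every solution starting with $q=b=0$ and $1+V_0\le r$ has at most $K(1+\ln r)$ alarms, and satisfies $|\xi(t,j)|_{\mathcal A_0}\le1$ whenever*

$$t+j\ge K(1+\ln r)\Big(1+\ln r+\Theta\big(Kr\,e^{\sqrt{8\ln\lambda\,\ln r}}\big)\Big).\tag{13}$$

*Proof.* Put $M:=\overline W+\ln r$, so that $W_1\le M$ by (10). By Lemma 3.6, the number $N$ of alarms is $O(1+\ln r)$, and failed alarms have $b_k\le\sqrt{2\Lambda M}$. Since $b_1=0$ and $b_{k+1}\le b_k+\Lambda$, every alarm has $b_k\le\sqrt{2\Lambda M}+\Lambda$. Hence

$$E(b_k)\le\overline W+\tfrac32\Lambda+M+\sqrt{8\Lambda M}\le\ln r+\sqrt{8\ln\lambda\,\ln r}+O(1).$$

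The phase after the $k$-th alarm lasts at most $\Theta(e^{E(b_k)})+1$ units of hybrid time.

By (5) and (10), each trial starts with $W\le M+N\Lambda$. Unless it ends earlier, it enters $\{V_0\le\varepsilon_b\}$ within hybrid time $O(1+\ln r)$. By (F1), after a further fixed hybrid time, the inequalities $|\xi|_{\mathcal A_0}\le1$ and $\gamma_0(|y_0|)<\varepsilon_0\varepsilon_a$ hold for good. Summing over the at most $2N+1$ phases and $2N$ mode changes gives (13). ∎

A transfer time $\Theta(r)=O(\sqrt r)$ corresponds to a quadratic $V_0$ and a global controller that moves the state at constant speed. The right side of (13) is then at most

$$\sqrt r\,\exp\Big(\big(\sqrt{2\ln\lambda}+o(1)\big)\sqrt{\ln r}\Big)\qquad(r\to\infty).\tag{14}$$

### E. Robustness of the Closed-loop System

**Corollary 3.9 (stability under perturbations).** *Under Assumptions 3.1 and 3.2, there is $\beta\in\mathcal{KL}$ with the following property. For each compact set $\mathcal M$ and each $\epsilon>0$, there is $d>0$ such that all solutions from $\mathcal M$ to the $d$-inflation of $\mathcal H_{cl}$ satisfy*

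$$|\chi(t,j)|_{\mathcal A_s}\le\beta(|\chi(0,0)|_{\mathcal A_s},t+j)+\epsilon.$$

*Proof.* Combine Theorem 3.5 with (F1) and (F2). ∎

## IV. Examples

In both examples the input is scalar, $\mathcal K_0$ is $u=0$, $\mathcal K_1$ is $u=1$, and $\mathcal A_0=\{0\}$. Fix a smooth nondecreasing function $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$. Note that $S(s)\le\min\{|s|,s^2\}$. We write $\eta$ for the state of an arbitrary controller (3).

### A. A plant that is only semi-globally stabilizable

**Theorem 4.1.** *Let $\rho\ge0$ be nondecreasing with $\limsup_{r\to\infty}\rho(r)/r=\infty$. There is a $C^\infty$ plant on $\mathbb R^4$ such that:*

1. *all its trajectories are bounded, for every measurable input;*
2. *$(\mathcal P,\mathcal K_0,\mathcal K_1)\in\mathcal S(\rho)$, with a quadratic $V_0$;*
3. *a smooth static state feedback makes the origin GAS;*
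4. *no hybrid controller with input $(y_0,y_1)$ globally stabilizes the origin.*

*Proof.* **Construction.** Put $a:=1/100$, $c_1:=2\cdot92^2$ and $c_2:=16c_1$. By the hypothesis on $\rho$, we can choose $w_1\ge4$ and $w_{k+1}\ge10e^{2k}w_k$ such that

$$\rho(c_2w_k^2/4)\ge32k\,e^{4k}c_2w_k^2\qquad(k\ge1).$$

The intervals $I_k:=[w_k/2,\,2e^{2k}w_k]$ are separated by gaps. Choose a smooth function $\psi$ that vanishes outside their union, satisfies $0\le\psi\le4k$ on $I_k$, and equals $4k$ on $[w_k,e^{2k}w_k]$. Since $\rho$ is nondecreasing,

$$2c_2\psi(w)w^2\le\rho(c_2w^2)\qquad\text{for all }w.\tag{15}$$

The state is $\xi=(x,\theta,w)\in\mathbb R\times\mathbb R^2\times\mathbb R$. With $\sigma:=S(1+u)$ and $J\theta:=(-\theta_2,\theta_1)$, the plant is

$$\begin{aligned}
\dot x&=-x-a\sigma+(1-\sigma)\big(3S(x)+23S(-4\theta_1)\big),\\
\dot\theta&=-\theta+S(w)\big(1-S(|\theta|^2/4)\big)\big(\theta+(2-\theta_1)J\theta\big),\\
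\dot w&=\big(-1+\sigma\,S(4+4x/a)\,\psi(w)\big)\,w.
\end{aligned}\tag{16}$$

The outputs are $y_0=x$ and $y_1=x+a$, and $\mathcal A_1=\{(-a,0,0)\}$. Controller $\mathcal K_i$ gives $\sigma=i$. While $w$ is large, $\theta$ rotates and periodically disturbs $x$. The control action that rejects this disturbance increases $w$.

**Claim 1.** We have $|\dot x+x|\le27$, and $\dot\theta=-\theta$ when $|\theta|^2\ge8$. Also $\dot w=-w$ outside the intervals $I_k$, so $w$ cannot cross a gap upward. Hence every trajectory is bounded.

**Claim 2.** Let $V_0=x^2+c_1|\theta|^2+c_2w^2$. For every input,

$$\tfrac{d}{dt}|\theta|^2\le-2|\theta|^2+16S(w)\le-2|\theta|^2+16w^2.\tag{17}$$

Under $\mathcal K_0$,

$$\tfrac d{dt}x^2\le-x^2+\big(3S(x)+23S(-4\theta_1)\big)^2\le-x^2+18x^2+c_1|\theta|^2.$$

Together with $\dot w=-w$, this gives $\dot V_0\le-V_0+18x^2$. So we take $\varepsilon_0=1$ and $\gamma_0(s)=18s^2$.

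On the ball $|\xi|\le1/4$, the loop with $\mathcal K_0$ is $\dot\xi=-\xi$. Hence items 1 and 4 of Assumption 3.1 hold with $\varepsilon_b=1/16$, $\varepsilon_a=1/32$ and $\delta=a$, because $18(2a)^2<1/32$.

Under $\mathcal K_1$ we have $x\to-a$, so $S(4+4x/a)$ eventually vanishes. Then $w\to0$, and consequently $\theta\to0$. Near $\mathcal A_1$ the dynamics are linear and exponentially stable. Thus $\mathcal A_1$ is GAS, and (F3) supplies $V_1$. Finally, (15) and (17) give $\dot V_0\le1+\rho(V_0)$ under $\mathcal K_1$.

**Claim 3.** Take $u=S(2x)(1-S(w))$. Then $\sigma\psi(w)=0$, so $w\to0$ and $\theta\to0$. Eventually $\dot x=-x-a\sigma$, with $\sigma=0$ for $x\le1/2$. Hence $x\to0$. Near the origin, $\dot\xi=-\xi$.

**Claim 4.** Suppose a controller globally stabilizes the origin. Let $\mathcal A$ be the compact GAS set, and let $\beta$ be as in (2). Define $N(x,\eta):=|(x,0,0,\eta)|_{\mathcal A}$. Since $\xi=0$ on $\mathcal A$,

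$$|x|\le N(x,\eta)\le|(\xi,\eta)|_{\mathcal A}\le N(x,\eta)+|\theta|+|w|.$$

A complete solution stays in the closed set $C\cup D$ and converges to $\mathcal A$. So some point $(0,\eta_0)\in\mathcal A$ belongs to $C\cup D$. Membership in $C\cup D$ does not depend on $(\theta,w)$.

Let $R\in[1,2)$. While $w\ge2$, the circle $|\theta|=R$ is invariant, and $\theta$ turns counterclockwise on it with angular speed $2-\theta_1$. A turn starting at $(0,R)$ has two parts.

- In the first part, $\theta_1\le0$. It lasts at most $\pi/2$. It contains an interval of length $1/2$ on which $\theta_1\le-1/2$, since an angle of at least $2\pi/3$ is covered at speed at most $4$.
- In the second part, $\theta_1\ge0$. It lasts $P_+=\int_{-\pi/2}^{\pi/2}(2-R\cos\phi)^{-1}d\phi$, which tends to infinity as $R\to2$.

Fix $R$ such that $\beta(\beta(13,0),P_+)\le a/4$. Let $P$ be the duration of a turn, and fix an integer $k\ge P$. Take a maximal solution from

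$$x=0,\qquad\theta=(0,R),\qquad w=e^kw_k,\qquad\eta=\eta_0.$$

We show by induction on $n$ that, at the first point of its domain with $t=nP$, if there is one,

$$\theta=(0,R),\qquad N\le a/4,\qquad w\ge e^kw_k.\tag{18}$$

This holds for $n=0$. Assume it for $n$, and suppose the solution reaches $t=(n+1)P$. Since $\dot w\ge-w$, we have $w\ge w_k\ge2$ throughout this period. So $\theta$ makes exactly one turn.

*The controller forgets.* During the first part of the turn, replace $w$ by the solution $\tilde w$ of the last equation in (16) that starts at $10$ and is driven by the same $x$ and $\sigma$. Then $\tilde w\ge10e^{-\pi/2}>2$, so $(x,\theta,\tilde w,\eta)$ is also a closed-loop solution. It starts within distance $13$ of $\mathcal A$. Hence $N\le\beta(13,0)$ at the end of the first part.

During the second part, $S(-4\theta_1)=0$, so $(x,0,0,\eta)$ is a closed-loop solution. At the end of the turn, therefore,

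$$N\le\beta(\beta(13,0),P_+)\le a/4.$$

*The controller must act.* We now know that $|x|\le a/4$ at both ends of the period. We claim that

$$\int_{nP}^{(n+1)P}\sigma\,S(4+4x/a)\,dt\ge\tfrac14.\tag{19}$$

The second factor equals $1$ when $x\ge-a/2$. There are three cases.

- If $x$ reaches $-a/2$, it crosses $[-a/2,-a/4]$ downward. There $\dot x\ge-a\sigma$, so $\int\sigma\ge1/4$ over the crossing.
- If $x$ reaches $3$, it later crosses $[2,3]$ downward. There $\dot x\ge-3-a\sigma+3(1-\sigma)\ge-4\sigma$, with the same conclusion.
- Otherwise $-a/2<x<3$ throughout. On an interval of length $1/2$ with $\theta_1\le-1/2$, we have $\dot x\ge20-24\sigma$. Integration gives $4\ge10-24\int\sigma$, so again $\int\sigma\ge1/4$.

This proves (19).

*The action restores $w$.* If $w$ reaches $e^{2k}w_k$ during the period, it ends the period at a value at least $e^kw_k$. Otherwise $\psi(w)=4k$ throughout, and by (19) the increment of $\ln w$ is at least $-P+k\ge0$. This completes the induction.

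By (18) and $\dot w\ge-w$, we have $w\ge w_k$ on the entire domain of the solution, whether or not its ordinary time is bounded. This contradicts convergence to $\mathcal A$. ∎

By Claim 2, the semi-global theorem of [1] applies to this plant. In the proof of Claim 4, the dimension and structure of the controller played no role.

### B. A plant on which the settling-time exponent cannot be improved

**Theorem 4.2.** *Let $\lambda>1$ and $0<c<\sqrt{2\ln\lambda}$. There is a $C^\infty$ planar plant for which Assumption 3.1 holds, $\mathcal K_1$ has overshoot at most $\lambda$, and some multiple of $\sqrt r$ is a transfer time, with the following property.*

*Take any controller (3) with input $(y_0,y_1)$ and output in $\{0,1\}$, any initial state $\eta_0$ for it, and any constant $K$. Assume that solutions from $(\xi_0,\eta_0)$ exist for all $\xi_0$. Then, for some $\xi_0$, some maximal solution from $(\xi_0,\eta_0)$ does not reach $\{|\xi|\le1\}$ by the ordinary time*

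$$K\sqrt r\,e^{c\sqrt{\ln r}},\qquad r=1+V_0(\xi_0).\tag{20}$$

*The controller need not be well posed, and its state need not converge.*

*Proof.* **Construction.** Choose $\nu$ with $c^2<4\nu<2\ln\lambda$. Then choose $\omega\in(0,1/8]$ with $2\nu+\pi\omega\le\ln\lambda$. For $\xi=(x,w)$, put

$$\sigma:=S(|w|)\,S(x+3),\qquad v:=(1+x^2)\big(\sigma-(1-\sigma)x\big).$$

Let $f_p=(1-u)f_0+uf_1$, where

$$f_0:\ \begin{cases}\dot x=v,\\ \dot w=\big(\nu S'(x+5)\,v-1+S(|w|/2)\big)w,\end{cases}\qquad
f_1:\ \begin{cases}\dot x=-(x+6),\\ \dot w=-(1-S(x+6))\tanh w.\end{cases}$$

The outputs are $y_0=x$ and $y_1=x+6$, and $\mathcal A_1=\{(-6,0)\}$.

A large $w$ can be reduced only where $x<-4$, and $w$ affects the output only where $x>-2$. Moving from the first region to the second multiplies a large $w$ by at least $e^\nu$.

**The assumptions.** Let

$$m(x):=e^{-2\nu S(x+5)-\omega\arctan x},\qquad Y:=m(x)w^2,\qquad V_0:=\mu x^2+Y,$$

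with $\mu>0$ to be chosen. Note that $\sup m/\inf m\le\lambda$. Along $f_0$,

$$\dot Y=-\big[\omega(\sigma-(1-\sigma)x)+2(1-S(|w|/2))\big]Y.$$

For $|w|\ge2$, we have $\sigma-(1-\sigma)x\ge1$, so $\dot Y\le-\omega Y$. For $|w|\le2$, we have $\dot Y\le(\omega|x|-2)Y$. This is at most $-\omega Y$ if $|x|\le8$, and at most $-\omega Y+O(|x|)$ otherwise.

Next, $\frac d{dt}x^2\le-2x^2$ for $|w|\le1$, and $\frac d{dt}x^2\le2|x|(1+x^2)$ everywhere. Choose $\mu$ so small that $1+36\mu\le\lambda$ and

$$\mu\big(2|x|(1+x^2)+x^2\big)\le\tfrac\omega2\inf m\qquad\text{for }|x|\le8.$$

With $\varepsilon_0=\omega/2$, we obtain $\dot V_0\le-\varepsilon_0V_0$ for $|x|\le8$. For $|x|\ge8$, we obtain $\dot V_0\le-\varepsilon_0V_0+c_3|x|^3$ for some constant $c_3$.

Take $\varepsilon_a=\mu$ and $\varepsilon_b=2\mu$. The origin is then asymptotically stable for $f_0$, and $\{V_0\le\varepsilon_b\}\subset\mathcal B_0$. Choose $\gamma_0\in\mathcal K$ with $\gamma_0(7)<\varepsilon_0\varepsilon_a$ and $\gamma_0(s)\ge c_3s^3$ for $s\ge8$.

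Put $\delta=e^{-\nu}/2$. Along $f_0$, the quantity $|w|e^{-\nu S(x+5)}$ does not increase. Solutions from $\Gamma$ therefore have $|w|\le1/2$, $\sigma=0$ and $|x|\le7$. This verifies item 4 of Assumption 3.1.

Along $f_1$, the quantity $|x+6|$ decays exponentially and $|w|$ does not increase. Once $|x+6|\le1$, we have $\dot w=-\tanh w$. So $\mathcal A_1$ is GAS, and (F3) supplies $V_1$. Moreover, $\Gamma$ is entered for good within time $O(1+|\xi(0)|)=O(\sqrt r)$. Since $x(t)^2\le\max\{x(0)^2,36\}$,

$$1+V_0(\xi(t))\le(1+36\mu)(1+\mu x(0)^2)+\lambda Y(0)\le\lambda\big(1+V_0(\xi(0))\big).$$

So the overshoot is at most $\lambda$.

**The lower bound.** Suppose some controller always meets the deadline (20). Put $\bar c:=\sqrt2\,c$, so that $\bar c^2<8\nu$. For a suitable $\bar K>0$, every maximal solution from $\xi_0=(-6,B)$ with $B\ge5$ then reaches the unit ball by the time

$$T(B):=\bar K\,B\,e^{\bar c\sqrt{\ln B}}.$$

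**Lemma 4.3.** *The sequence defined by $B_0=5$ and $B_{n+1}=B_n+e^{-n\nu}T(B_n)$ is bounded.*

*Proof.* Let $p_n:=\sqrt{\ln B_n}$, and suppose $p_n\to\infty$. We have

$$p_{n+1}^2-p_n^2=\ln\big(1+\bar Ke^{\bar cp_n-n\nu}\big)\le\ln(1+\bar K)+\max\{\bar cp_n-n\nu,0\}.$$

Therefore

$$p_{n+1}-p_n\le\max\Big\{\frac{\bar c}2-\frac{n\nu}{2p_n},\,0\Big\}+o(1).$$

Let $p:=\limsup p_n/n$. Then $p\le\limsup(p_{n+1}-p_n)\le\bar c/2$.

If $p>0$, the last display gives $p\le\bar c/2-\nu/(2p)$, that is, $2p^2-\bar cp+\nu\le0$. This is impossible because $\bar c^2<8\nu$.

If $p=0$, then $p_{n+1}^2-p_n^2\le\bar Ke^{-n\nu/2}$ for large $n$. These increments are summable, contradicting $p_n\to\infty$. ∎

Take a maximal solution from $\xi_0=(-6,B_*)$, where $B_*:=\sup_nB_n$. Regard $x$, $w$ and $u$ as functions of ordinary time, and define

$$H(t):=\nu\int_0^t(1-u)S'(x+5)\,v\,ds,\qquad I(t):=\int_0^tu\,(1-S(x+6))\,e^{-H}ds.$$

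Both functions are nondecreasing. Also $\dot H\ge\nu\frac d{dt}S(x+5)$, since $x$ decreases on $[-4,-3]$ when $u=1$. Hence each passage of $x$ from $-4$ to $-2$ increases $H$ by at least $\nu$.

Where $S'(x+5)\ne0$, the function $v$ does not depend on $w$. So the $w$-equation is a scalar equation of linear growth driven by $(x,u)$. Any solution $\tilde w$ of it satisfies $\frac d{dt}(e^{-H}\tilde w)\ge-\dot I$ while $\tilde w\ge4$. It follows that

$$\tilde w(0)\ge5+I(t)\quad\Longrightarrow\quad\tilde w\ge5\ \text{ on }[0,t].\tag{21}$$

Set $s_0=0$. Let $t_n$ be the first time after $s_n$ with $x=-2$, and let $s_{n+1}$ be the first time after $t_n$ with $x=-4$. We prove by induction that $s_n$ exists and that

$$5+I(s_n)\le B_n.\tag{22}$$

This holds for $n=0$. Assume it for $n$. By (21), $w\ge5$ on $[0,s_n]$. The solution has yet to reach the unit ball, and $x(s_n)\le-4$, so $t_n$ exists.

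On $[0,t_n]$, replace $w$ by the solution $\tilde w$ with $\tilde w(0)=B_n$. On $[0,s_n]$, both $w$ and $\tilde w$ are at least $5$. On $[s_n,t_n]$, we have $x\le-2$. In both cases the replacement leaves $v$ unchanged. Thus $(x,\tilde w,\eta)$ is a closed-loop solution from $(-6,B_n)$ that avoids the unit ball through time $t_n$. Extending it to a maximal solution shows that $t_n\le T(B_n)$.

On $[s_n,t_n]$ we have $H\ge n\nu$. Therefore

$$5+I(t_n)\le B_n+e^{-n\nu}T(B_n)=B_{n+1}\le B_*.$$

After $t_n$, the function $I$ is constant until $x$ returns to $-4$. By (21), $w\ge5$ until then. Since the solution must reach the unit ball, $s_{n+1}$ exists, and (22) holds for $n+1$.

The speed of $x$ is bounded on $[-4,-2]$, so $s_n\to\infty$. By (21) and (22), $w\ge5$ for all time. This contradicts the deadline $T(B_*)$. ∎

Theorem 4.2 matches (14). Over the class of plants with overshoot at most $\lambda$ and transfer time $O(\sqrt r)$, the constant $\sqrt{2\ln\lambda}$ is optimal, and so the number $8$ in (13) cannot be lowered. For the plant just constructed, knowing $r$ permits settling in time $O(\sqrt r)$. No single output-based switching law stays within a polylogarithmic factor of that time for all $r$.

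## V. Conclusion

The semi-global character of the uniting theorem in [1] is inherent in its assumptions. Among nondecreasing bounds on the growth rate of $V_0$ under a static global controller, with a static local controller, exactly the at most linear ones guarantee a global solution. Under linear growth, a supervisor with one leaking budget variable provides that solution, also for hybrid controllers. With bounded overshoot and transfer time $O(\sqrt r)$, the same supervisor attains the optimal worst-case exponent in the settling time.

Both sharpness results concern classes of plants. An individual plant may violate Assumption 3.2 and still be globally stabilizable, or may settle faster than (13). Theorem 4.1 does not exclude convergence of the plant state under controllers whose own state need not return to a fixed compact set. Both counterexamples use cutoff functions, and we do not know whether real-analytic ones exist.
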